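# Consistency with Pure-Noise Coefficients and Mode Collapse in Least-Squares Conditional Density Estimation on the Torus

Claude

*Autonomous unpublished manuscript*

## Abstract

Least-squares conditional density estimation (LS-CDE) solves a ridge-regularized linear system, replaces the negative coefficients by zero, and renormalizes. We ask what this procedure estimates when the ridge parameter is far too small, or zero. We treat $n$ samples from a smooth positive density $p$ on the $d$-dimensional torus, with $b=\lfloor n^\beta\rfloor$ Gaussian kernels of width $b^{-\gamma}$, where $0<\beta\le1$ and $1/(2d)<\gamma<1/d$. Over a range of ridge parameters reaching down to $\exp(-n^c)$ for some $c>0$, the coefficients are asymptotically centered Gaussian noise and half of them are discarded. If the kernel centers are sample points, the output is nevertheless consistent. If they are drawn from another smooth positive density $\mu$, the limit is proportional to $\sqrt{\mu p}$. For still smaller ridge parameters we prove a large-deviation formula with an explicit rate function. It shows that the estimate retreats to a superlevel set of the density of the centers. With sampled centers and no regularization, LS-CDE concentrates on the conditional modes.

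## Keywords

Conditional density estimation, regularization path, coefficient rounding, random waves, modal regression

## 1 Introduction

A conditional density must be non-negative and integrate to one, and a least-squares fit has neither property. LS-CDE, introduced by Sugiyama et al. [13], restores both after fitting. It expands $p(y|x)$ in Gaussian kernels centered at sample points and computes the coefficients with a ridge parameter $\lambda$. It then rounds the negative coefficients up to zero and divides by the integral over $y$.

The convergence theorem in [13] concerns an estimator with a function-space penalty and no rounding, and its regularization parameter must decay more slowly than $1/n$. The analysis of kernel density-ratio estimation in [6] also uses a function-space penalty. Bounds comparing rounded and constrained solutions are given in [5]. However, these results do not identify the output when rounding changes the fit substantially.

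That is what happens for small $\lambda$. The fit then relies on cancellation between huge coefficients of opposite signs, and rounding destroys the cancellation. Renormalization still returns a conditional density, so it is natural to ask which one.

In this paper we answer this question for smooth positive densities on a torus, with the number and width of the kernels scaled as in Section 2.1. There are two main findings.

1. **Noise gives the right answer** (Theorem 1). Over a very long range of $\lambda$, the signal in the coefficients is negligible compared with their noise. When the centers are sample points, the noise level depends asymptotically on $x$ but not on $y$. Renormalization therefore removes it, and LS-CDE is consistent. This fails if the centers have any other conditional law.
2. **Without regularization, LS-CDE performs modal regression** (Theorem 2). Beyond that range, the coefficients grow exponentially with the local density of the centers. We find the exact exponent. The estimate is confined first to a superlevel set and finally to the conditional modes.

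Section 2 states the results and Section 3 relates them to earlier work. Section 4 contains the proofs, and Section 5 lists what remains open.

## 2 The Regularization Path of LS-CDE

We first fix the setting and then follow the estimator as $\lambda$ decreases.

### 2.1 Formulation

Let $z=(x,y)\in\mathbb T^d=(\mathbb R/\mathbb Z)^d$, where $d=d_X+d_Y$ and $d_X,d_Y\ge1$. The samples $z_1,\dots,z_n$ are i.i.d. with a strictly positive $C^\infty$ density $p$, whose $x$-marginal is $q$. The centers $w_1,\dots,w_b$ are i.i.d. with density $\mu$, chosen in one of two ways.

* *Sampled centers*, as in [13]: $w_\ell=z_\ell$ and $\mu=p$.
* *External centers*: they are independent of the data, and $\mu$ is strictly positive and $C^\infty$.

Throughout we assume

$$b=\lfloor n^\beta\rfloor,\qquad \sigma=b^{-\gamma},\qquad 0<\beta\le1,\qquad \frac1{2d}<\gamma<\frac1d. \tag{1}$$

For suitable $\beta$ this includes the usual bandwidth order $n^{-1/(d+4)}$.

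Let $g=g_Xg_Y$ be the $N(0,\sigma^2I)$ density wrapped onto $\mathbb T^d$. Put $g_w=g(\cdot-w)$ and $\phi_\ell=(2\pi\sigma^2)^{d/2}g_{w_\ell}$. LS-CDE computes

$$\widetilde\alpha=(\widehat H+\lambda I)^{-1}\widehat h,\qquad \widehat H=\frac1n\sum_i\int\phi(x_i,y)\phi(x_i,y)^\top dy,\qquad \widehat h=\frac1n\sum_i\phi(z_i),$$

and returns $\widehat p(y|x)\propto\sum_\ell\max(0,\widetilde\alpha_\ell)\phi_\ell(x,y)$.

Let $G$ be convolution with $g$. Let $P_n$ and $Q$ be the empirical measures of the data and of the centers. Let $\nu$ be the product of the empirical measure of the $x_i$ with Lebesgue measure in $y$. We rescale by

$$a_\ell=b(2\pi\sigma^2)^{d/2}\,\widetilde\alpha_\ell,\qquad \tau=\frac{\lambda}{b(2\pi\sigma^2)^d},$$

and view $a$ as a function on the centers. The linear system becomes

$$\tau a+G(f\nu)=GP_n\ \text{ at the centers},\qquad f=G(aQ). \tag{2}$$

Writing $[h]=h/\int h\,dy$ and $a_+=\max(0,a)$, the output is

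$$\widehat p=[F],\qquad F=G(a_+Q).$$

The notation $\widehat p\to[h]$ means convergence in $L^1(\mathbb T^d)$, in probability. Finally, set

$$\rho=\mu q,\qquad L=\log(1/\tau),\qquad T=\sigma^2b^{2/d},\qquad \kappa=\frac{\mathrm{vol}\{v\in\mathbb R^d:|v|\le1\}}{(2\pi)^d}.$$

By (1), $T\to\infty$ and $\sigma^2T\to0$, both at polynomial rates in $n$.

### 2.2 Strong Regularization

The beginning of the path is elementary.

**Proposition 1.** *In the setting of Section 2.1, if $\tau\to\tau_0\in(0,\infty]$, then $\widehat p\to[\mu p/(1+\rho/\tau_0)]$.*

With sampled centers and $\tau_0=\infty$, the limit is proportional to $p(y|x)^2$. Thus a large ridge parameter sharpens the estimate.

### 2.3 Weak Regularization

For $\tau\to0$, define

$$J=\frac d2\,\kappa\,\sigma^{-d}L^{d/2-1},\qquad s=\sqrt{\frac{J}{n\tau}}.$$

The next theorem shows that $s$ is the noise-to-signal ratio of the coefficients.

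**Theorem 1.** *In the setting of Section 2.1, suppose that $\tau\to0$, $L=o(T/\log n)$, and $s\to s_0\in[0,\infty]$. Let $N$ be standard normal and put*

$$\Xi(z)=\frac1{1+s_0}\,\frac{p(z)}{\rho(z)}+\frac{s_0}{1+s_0}\sqrt{\frac{p(z)}{\rho(z)}}\;N,$$

*where the two weights are $0$ and $1$ if $s_0=\infty$. Then, for every Lipschitz function $\chi$,*

$$\Big\|\frac1b\sum_\ell\chi\Big(\frac{a_\ell}{1+s}\Big)g_{w_\ell}-\mu\,\mathbb E\chi(\Xi)\Big\|_1\to0\quad\text{in probability}.$$

**Corollary 1.** *In the setting of Section 2.1, suppose that $\tau\to0$ and $L=o(T/\log n)$.*

*(a) With sampled centers, $\widehat p\to p(y|x)$, whatever the behavior of $s$.*

*(b) If $s\to0$, the fraction of rounded coefficients tends to $0$ in probability, and $\widehat p\to p(y|x)$ for every $\mu$.*

*(c) If $s\to\infty$, that fraction tends to $1/2$, and $\widehat p\to[\sqrt{\mu p}]$. This limit equals $p(y|x)$ if and only if $\mu(y|x)=p(y|x)$.*

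Intuitively, two effects cancel. The sampling noise at $z$ has variance proportional to $p(z)$, and solving (2) multiplies it by a factor proportional to $1/(\mu(z)q(x))$. For $\mu=p$, only $1/q(x)$ remains.

### 2.4 Vanishing Regularization

A new regime begins when $L$ is comparable with $T$. For $t\in(0,\infty]$, define

$$\theta(z)=\big(\mu(z)/\kappa\big)^{2/d},\qquad \theta_t(z)=\min\{t,\theta(z)\}.$$

**Theorem 2.** *In the setting of Section 2.1, suppose that $L/T\to t\in(0,\infty]$. The choice $\lambda=0$ is allowed, since $\widehat H$ is invertible with probability tending to one. For every $x$ and every non-empty open $U\subset\mathbb T^{d_Y}$,*

$$\frac2T\log\int_U\widehat p(y|x)\,dy\ \longrightarrow\ \sup_{y\in U}\theta_t(x,y)-\max_y\theta_t(x,y)\quad\text{in probability}.$$

Taking $U$ to be the set of points farther than $\epsilon$ from the maximizers of $\theta_t(x,\cdot)$ gives the following.

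**Corollary 2.** *Under the assumptions of Theorem 2, with sampled centers, the mass of $\widehat p(\cdot|x)$ outside any neighborhood of*

$$\Big\{y:\ p(x,y)\ge\min\big(\kappa t^{d/2},\ \max_{y'}p(x,y')\big)\Big\}$$

*tends to zero in probability. If $\lambda=0$ and $p(\cdot|x)$ has a unique maximizer, then $\widehat p(\cdot|x)$ converges weakly, in probability, to the point mass there.*

The collapse is caused by rounding. For $\lambda=0$ and $\beta<1$, the unrounded fit $f$ is consistent in $L^2$, as shown at the end of Section 4.4. Table 1 summarizes the results in one case.

**Table 1:** Sampled centers, $d_X=d_Y=1$, $b=n$, $\sigma=n^{-1/3}$.

| Ridge parameter | Behavior of the output |
|---|---|
| $\lambda\gg n^{-1/3}$ | converges to the normalized square of the truth |
| $n^{-2/3}\ll\lambda\ll n^{-1/3}$ | consistent, with almost no rounding |
| $\lambda\ll n^{-2/3}$ and $\log(1/\lambda)\ll n^{1/3}/\log n$ | consistent, with half of the coefficients rounded |
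| $\lambda=\exp(-tn^{1/3})$ | concentrates where $p(x,y)\ge t/4\pi$, or on the modes if there is no such $y$ |
| $\lambda=0$ | concentrates on the conditional modes |

## 3 Discussions

Here we place the results and their tools in the literature.

### 3.1 Rounding and Small Ridge Parameters

The rounding rule comes from unconstrained least-squares importance fitting [5]. Later work on LS-CDE regards the post-processing as preserving the convergence rate [14, Section 2.6]. Our results do not address rates under optimal tuning. They describe regimes in which the post-processing determines the limit, and we know of no earlier limit theorem for LS-CDE in those regimes.

The literature on benign overfitting [1] and on the inconsistency of kernel interpolation [10] studies the fitted function. The output of LS-CDE depends on the signs and sizes of individual coefficients, which is why it can be inconsistent while $f$ is consistent. Conditional modes are normally found by maximizing a density estimate [4]. In Corollary 2 they arise from one linear solve followed by rounding.

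### 3.2 Equivalent Kernels and Random Waves

Freezing the densities locally and passing to Fourier space is the equivalent-kernel method of Silverman [11]. Sollich and Williams [12] applied it to Gaussian kernels. We need a version for the coefficients that remains valid for exponentially small $\tau$.

The coefficient noise lives on a thin spherical shell of frequencies, as in Berry's random wave model [3]. Its positive part averages out over one bandwidth because the shell contains many directions. This uses $d\ge2$, which always holds in conditional density estimation.

### 3.3 Random Sampling

A ball of frequencies of radius $\Omega$ has $\kappa\Omega^d$ degrees of freedom per unit volume, which is Landau's critical density [8]. The exponent $\theta T$ is the value of $\sigma^2\Omega^2$ at which this equals $b\mu$.

Standard bounds for random nodes, such as [2], require an oversampling factor that grows with the dimension, and so cannot give this constant. At the critical density, one-dimensional random Vandermonde matrices are very ill-conditioned [16]. We need only a subexponential bound on each side of the critical density. We derive one from Kovrijkine's Remez inequality [7] and the sample compression argument of Littlestone and Warmuth [9].

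## 4 Proofs

Positive constants $c,C$ do not depend on $n$, and $n$ is always large. We write $\|\cdot\|$, $\|\cdot\|_Q$, $\|\cdot\|_\nu$ for the $L^2$ norms under Lebesgue measure, $Q$, and $\nu$. Frequencies range over $2\pi\mathbb Z^d$ unless stated otherwise, and $e_\omega(z)=e^{i\omega\cdot z}$. The operator $G$ has multiplier $e^{-\sigma^2|\omega|^2/2}$.

### 4.1 Preliminaries and Proof of Proposition 1

For non-negative $h$ and $h_0$ with positive integrals over $y$,

$$\int\big|[h]-[h_0]\big|\,dy\le 2\int|h-h_0|\,dy\Big/\int h_0\,dy. \tag{3}$$

Let $V_\Omega$ be the space of trigonometric polynomials with frequencies $|\omega|\le\Omega$. Let $\Pi$ be Fourier truncation to $V_\Omega$, applied to functions or measures.

We use a consequence of the matrix Bernstein inequality [15]. If $X_1,\dots,X_m\in\mathbb C^D$ are i.i.d., $|X_i|^2=D$, $\|\mathbb EX_1X_1^*\|\le C$, and $D\log(2D)\le m$, then $m^{-1}\sum X_iX_i^*$ is within $O_P(\sqrt{D\log(2D)/m})$ of its mean in operator norm. Applying this to vectors of characters gives, uniformly over unit $v\in V_\Omega$,

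$$\|\Pi(vQ-v\mu)\|=O_P\Big(\sqrt{\tfrac{\Omega^d\log n}{b}}\Big),\qquad \|\Pi(v\nu-vq)\|=O_P\Big(\sqrt{\tfrac{\Omega^{d_X}\log n}{n}}\Big). \tag{4}$$

Each bound holds when $\Omega\ge1$ and its right side tends to zero. For the second, the operator is a compression of the corresponding operator in $x$, tensored with the identity in $y$.

*Proof of Proposition 1.* Put $\bar a=p/(\rho+\tau)$. Since $b\sigma^d=T^{d/2}$ grows polynomially, Bernstein's inequality and a union bound over a fine grid give, uniformly on $\mathbb T^d$,

$$GP_n=p+o_P(1),\quad G(\bar aQ)=\mu\bar a+o_P(1),\quad G(\mu\bar a\nu)=\rho\bar a+o_P(1),\quad G\nu=O_P(1).$$

Hence $\bar a$ satisfies (2) up to a uniform error $o_P(1)$. The operator $a\mapsto G(G(aQ)\nu)$ is positive semidefinite on $L^2(Q)$, so $\tau\|a-\bar a\|_Q=o_P(1)$. It follows that $\|\tau F-\tau\mu\bar a\|_1=o_P(1)$, and (3) finishes the proof. ∎

### 4.2 Proof of Theorem 1

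Put $u_\omega=\sigma^2|\omega|^2-L$. The assumptions give $L\to\infty$, $\sigma^2L\to0$ polynomially, $J\to\infty$, and $J=o(n)$.

**Lemma 1.** *Let $\Phi$ be continuous with $|\Phi(u)|\le Ce^{-c|u|}$, and let $|\Psi'(u)|\le Ce^{-|u|/2}$. Then:*

*(a) $\sum_\omega\Phi(u_\omega)=J\big(\int\Phi+o(1)\big)$.*

*(b) $\sup_{\omega'}\sum_\omega|\Phi(u_\omega)|e^{-\sigma^2|\omega-\omega'|^2}=o(J)$.*

*(c) $\sum_\omega|\Psi(u_{\omega+\zeta})-\Psi(u_\omega)|^2\le C|\zeta|^2\sigma^2LJ$ for all $\zeta\in2\pi\mathbb Z^d$.*

*Proof.* If $v\in\mathbb R^d$ and $|v-\omega|\le C$, then

$$|u_v-u_\omega|\le C\sigma\sqrt L\,(1+|u_\omega|). \tag{5}$$

Write each sum as an integral over lattice cells against $(2\pi)^{-d}dv$. In polar coordinates, with $u=u_v>-L$, this measure is $J(1+u/L)^{d/2-1}du$ times the uniform law of the direction. Dominated convergence and (5) give (a).

For (b), bound the Gaussian factor by $Ce^{-\sigma^2|v-\omega'|^2/2}$. Its average over directions is at most $C\min\{1,(L+u)^{-(d-1)/2}\}$, uniformly in $\omega'$. Dominated convergence applies again.

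If $\zeta$ is a generator of the lattice, (c) follows from the mean value theorem, (5), and (a). For general $\zeta$, use the triangle inequality in $\ell^2$ along a lattice path. ∎

**Step 1: an approximate solution.** Let $K=\tau^{-1/2}G$, with multiplier $K(\omega)=e^{-u_\omega/2}$, and let $S=(1+K)^{-1}$. With $A=\sqrt\tau\,a$, system (2) reads

$$A+K(f\nu-P_n)=0\ \text{ at the centers},\qquad f-K(AQ)=0. \tag{6}$$

Define

$$m_1(z,\omega)=\frac{K(\omega)}{1+\rho(z)K(\omega)^2},\qquad m_2(z,\omega)=\mu(z)K(\omega)m_1(z,\omega).$$

We have $m_1\le Ce^{-|u_\omega|/2}$. The functions $m_1,m_2$ and each of their $z$-derivatives are $O(\min\{1,K(\omega)\})$.

Let $\eta_\omega$ be the Fourier coefficients of $P_n-p$. With $\bar a=p/(\rho+\tau)$, put

$$A_1=\sqrt\tau\,\bar a+\sum_\omega\eta_\omega m_1(\cdot,\omega)e_\omega,\qquad f_1=\mu\bar a+\sum_\omega\eta_\omega m_2(\cdot,\omega)e_\omega.$$

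Both functions are real. Let $\Delta=\sqrt\tau(1+s)=\sqrt\tau+\sqrt{J/n}$. Steps 1–3 will show that

$$\|A-A_1\|_Q=o_P(\Delta). \tag{7}$$

Call a quantity *negligible* if it is $O_P(n^{-k})$ for every $k$. Such quantities are $o_P(\Delta)$.

Independence, the boundedness of $p$, and Parseval's identity give, for any functions $h_\omega$,

$$\mathbb E\Big\|\sum_\omega\eta_\omega h_\omega\Big\|^2\le\frac Cn\sum_\omega\|h_\omega\|^2. \tag{8}$$

Thus $\|A_1\|=O_P(\Delta)$. Also $\|f_1\|=O_P(1)$, because $\sum_\omega\min\{1,K(\omega)^2\}\le C\sigma^{-d}L^{d/2}=o(n)$.

Consider the residuals

$$r_1=SA_1+(1-S)(qf_1-P_n),\qquad r_2=Sf_1-(1-S)(\mu A_1).$$

Their deterministic parts are $\sqrt\tau S(1-G)\bar a$ and $S(1-G)(\mu\bar a)$. For $|\omega|\le1/\sigma$ we have $S(\omega)\le\sqrt{e\tau}$, and the other frequencies of $\mu\bar a$ are negligible by smoothness. Both parts therefore have norm $O(\sigma^2\sqrt\tau)$ plus a negligible term.

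Each random part has the form $\sum\eta_\omega h_\omega$, where

$$h_\omega=S(me_\omega)+(1-S)(m'e_\omega),\qquad (m,m')=(m_1,\,qm_2-1)\ \text{ or }\ (m_2,\,-\mu m_1).$$

In both cases $m+K(\omega)m'=0$, so $h_\omega=(S-S(\omega))\big((m-m')e_\omega\big)$. Since $m-m'$ is smooth in $z$, uniformly in $\omega$, Lemma 1(c) gives

$$\sum_\omega\|h_\omega\|^2\le C\sum_\zeta(1+|\zeta|)^{-d-3}\sum_\omega|S(\omega+\zeta)-S(\omega)|^2\le C\sigma^2LJ.$$

By (8), $\|r_1\|+\|r_2\|=o_P(\Delta)$.

**Step 2: empirical measures.** Take $\Omega=4\sigma^{-1}\sqrt{L+\log^2n}$. Then

$$\Omega^d\log n=o(b),\qquad \Omega^{d_X}\log n\le C\sigma\sqrt L\,(\log n)^dJ=o(J). \tag{9}$$

The sum of $K(\omega)$ over $|\omega|>\Omega/2$ is negligible. Together with smoothness in $z$, this shows that $A_0=\Pi A_1$ and $f_0=\Pi f_1$ differ negligibly from $A_1$ and $f_1$ in the uniform norm. Set

$$R_1=SA_0+(1-S)\Pi(f_0\nu-P_n),\qquad R_2=Sf_0-(1-S)\Pi(A_0Q).$$

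Comparing $R_j$ with $\Pi r_j$ by means of (4) and (9) gives $\|R_j\|=o_P(\Delta)$.

**Step 3: stability.** By (4), with probability tending to one, the maps $v\mapsto\Pi(v\nu)$ and $v\mapsto\Pi(vQ)$ on $V_\Omega$ have spectra in $[c,C]$. The three $L^2$ norms are then equivalent on $V_\Omega$. Moreover, there are $v_1,v_2\in V_\Omega$ of norm $o_P(\Delta)$ with $\Pi(v_1\nu)=R_1$ and $\Pi(v_2Q)=R_2$.

For $A_*=A_0+v_2$ and $f_*=f_0-v_1$, direct substitution gives

$$A_*+K\Pi(f_*\nu-P_n)=R_1+v_2,\qquad f_*-K\Pi(A_*Q)=R_2-v_1.$$

Deleting $\Pi$ changes the left sides negligibly in the uniform norm. Subtract (6), and write $A'=A_*-A$ and $f'=f_*-f$. Then

$$A'+K(f'\nu)=B_1\ \text{ at the centers},\qquad f'-K(A'Q)=B_2,$$

where $\|B_1\|_Q+\|B_2\|_\nu=o_P(\Delta)$. Integrate the first equation against $A'Q$ and the second against $f'\nu$. The terms containing $K$ cancel by symmetry, leaving

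$$\|A'\|_Q^2+\|f'\|_\nu^2=\langle B_1,A'\rangle_Q+\langle B_2,f'\rangle_\nu.$$

This proves (7).

**Step 4: averaging.** We have $A_1/\Delta=(\bar a+s\xi)/(1+s)$, where

$$\xi(w)=\frac1{\sqrt n}\sum_i\big(k_w(z_i)-\mathbb Ek_w(z_i)\big),\qquad k_w(z')=\frac1{\sqrt J}\sum_\omega m_1(w,\omega)e_\omega(w-z').$$

Uniformly in $w$,

$$\|k_w\|\le C,\quad \|k_w\|_\infty\le C\sqrt J=o(\sqrt n),\quad \Big|\int k_wp\Big|\le\frac C{\sqrt J},\quad \int|z'-w|^2k_w(z')^2dz'\le C\sigma^2L.$$

The first two bounds follow from Lemma 1(a), and the third from the smoothness of $p$. The last follows from Lemma 1(c), Parseval's identity, and $|z|^2\le C\sum_j|e^{2\pi iz_j}-1|^2$.

Fix $z$, and let $w,w'$ have density $g_z$, independently of each other and of the data. Note that $m_1(w,\omega)/m_1(z,\omega)=1+O(|w-z|)$, uniformly in $\omega$. The bounds above therefore give

$$\operatorname{Cov}\big(\xi(w),\xi(w')\mid w,w'\big)=\frac{p(z)}J\sum_\omega m_1(z,\omega)^2e_\omega(w-w')+o_P(1).$$

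The mean square of the main term is at most

$$CJ^{-2}\sum_{\omega,\omega'}e^{-|u_\omega|-|u_{\omega'}|}e^{-\sigma^2|\omega-\omega'|^2},$$

which tends to zero by Lemma 1(b). By the same calculation and Lemma 1(a), each conditional variance tends to

$$p(z)\int_{\mathbb R}\frac{e^{-u}\,du}{(1+\rho(z)e^{-u})^2}=\frac{p(z)}{\rho(z)}.$$

Lindeberg's theorem shows that $(\xi(w),\xi(w'))$ converges in law to two independent $N(0,p(z)/\rho(z))$ variables. Their fourth moments are uniformly bounded.

Now let $Z(z)=b^{-1}\sum_\ell\chi(A_1(w_\ell)/\Delta)\,g_{w_\ell}(z)$. Compute $\mathbb EZ(z)$ and $\mathbb EZ(z)^2$ by conditioning on one or two centers. For sampled centers, this fixes at most two summands of $\xi$, changing it by $O(\sqrt{J/n})=o(1)$. The diagonal terms of $\mathbb EZ(z)^2$ contribute $O(1/(b\sigma^d))=o(1)$. Hence

$$\mathbb EZ(z)\to\mu(z)\mathbb E\chi(\Xi(z)),\qquad \operatorname{Var}Z(z)\to0.$$

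Since $\mathbb EZ(z)^2\le C$ uniformly in $z$, dominated convergence gives $\mathbb E\|Z-\mu\mathbb E\chi(\Xi)\|_1\to0$. By (7), replacing $A_1/\Delta$ with $A/\Delta=a/(1+s)$ changes $Z$ by $o_P(1)$ in $L^1$. ∎

*Proof of Corollary 1.* Pass to subsequences along which $s$ converges. Theorem 1 with $\chi(u)=u_+$ and (3) give $\widehat p\to[\mu\,\mathbb E\Xi_+]$.

If $\mu=p$, then $p/\rho=1/q$, so $\mathbb E\Xi_+$ depends only on $x$. For general $\mu$, the function $\mu\,\mathbb E\Xi_+$ equals $p/q$ when $s_0=0$ and $\sqrt{\mu p/(2\pi q)}$ when $s_0=\infty$.

Integrating Theorem 1 over $z$ identifies the limiting empirical law of the $a_\ell/(1+s)$. This law is supported on $(0,\infty)$ when $s_0=0$. It is symmetric and atomless when $s_0=\infty$. ∎

### 4.3 The Span of Gaussians with Random Centers

Let $\mathcal T_M=V_{2\pi M}$ and $D=\dim\mathcal T_M\asymp M^d$, with $M$ large.

**Lemma 2.** *Let $B$ be a cube of side $r\in[M^{-1/2},1]$, and let $E\subset B$ have positive measure. If $h\in\mathcal T_M$ and $|h(z_0)|\ge\|h\|>0$ for some $z_0\in B$, then*

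$$\sup_E|h|\ge\Big(\frac{|E|}{C|B|}\Big)^{CMr}|h(z_0)|.$$

*Proof.* Kovrijkine [7, Lemma 1] proves the following. If $\varphi$ is analytic in $|\zeta|<5$, $|\varphi(0)|\ge1$, $M_0=\max_{|\zeta|\le4}|\varphi|$, and $E'\subset[0,1]$ has positive measure, then

$$\sup_{[0,1]}|\varphi|\le(C/|E'|)^{\log_2M_0}\sup_{E'}|\varphi|.$$

By polar coordinates, there is a vector $v$ of length $\sqrt d\,r$ such that $E'=\{\zeta\in[0,1]:z_0+\zeta v\in E\}$ has measure at least $c|E|/|B|$. Take $\varphi(\zeta)=h(z_0+\zeta v)/h(z_0)$. Then $M_0\le\sqrt D\,e^{8\pi\sqrt dMr}\le e^{CMr}$. ∎

**Lemma 3.** *Let $v_1,\dots,v_m$ be i.i.d. uniform on $\mathbb T^d$. Each statement below holds with probability at least $1-e^{-M^c}$.*

*(a) If $m\le D-M^{7d/8}$, there are $h_i\in\mathcal T_M$ with $h_i(v_j)=\delta_{ij}$ and $\|h_i\|\le e^{M^{7/8}}$.*

*(b) If $m\ge D+M^{15d/16}$, then $\|h\|_\infty\le e^{CM^{31/32}}\max_i|h(v_i)|$ for all $h\in\mathcal T_M$.*

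*Proof.* (a) Fix $i$, and let $\mathcal N$ be the subspace vanishing at all other nodes. Put

$$\mathcal K(z)=\max\{|h(z)|^2:h\in\mathcal N,\ \|h\|=1\}.$$

This is the sum of the squared moduli of an orthonormal basis, so $\int\mathcal K=\dim\mathcal N\ge M^{7d/8}$.

Partition the torus into cubes $B$ of side $1/\lceil M^{1/4}\rceil$. By translation invariance, $\mathbb E\int_B\mathcal K\ge M^{7d/8}|B|$. Deleting a node adds at most one basis function, so replacing a node changes $\int_B\mathcal K$ by at most one. The bounded differences inequality gives

$$\Pr\Big(\int_B\mathcal K\le\tfrac12M^{7d/8}|B|\Big)\le\exp\Big(-\frac{M^{7d/4}|B|^2}{2m}\Big)\le e^{-cM^{d/4}}.$$

Outside these events, every cube contains a point where $\mathcal K\ge1$. Lemma 2 then shows that $\{\mathcal K\le e^{-2M^{7/8}}\}$ has measure at most $Ce^{-cM^{1/8}}$. The independent node $v_i$ avoids this set except with that probability, and we obtain $h_i$. A union bound over $i$ proves (a).

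(b) Put $k=\lceil M^{7d/8}\rceil$. Condition on the first $D-k$ nodes, and assume that (a) holds for them. The subspace $\mathcal N$ vanishing at these nodes has dimension $k$.

Consider the next $m'=\lfloor M^{15d/16}\rfloor$ nodes. For a set $I$ of at most $k$ of their indices, define

$$E_I=\Big\{z:\ |h(z)|\le\sum_{i\in I}|h(v_i)|\ \text{ for all }h\in\mathcal N\Big\}.$$

Among the $m'$ evaluation functionals on $\mathcal N$, choose a basis of their span with maximal absolute determinant. By Cramer's rule, the corresponding $E_I$ contains all $m'$ nodes.

Let $\epsilon=\frac12M^{-d/32}$. The probability that some $E_I$ of measure less than $1-\epsilon$ contains all $m'$ nodes is at most

$$(m'+1)^k(1-\epsilon)^{m'-k}\le e^{-cM^{29d/32}}.$$

Otherwise, the chosen $E_I$ fills at least half of every cube of side $M^{-1/32}$. Applying Lemma 2 at a maximum point of $|h|$ proves (b) for $h\in\mathcal N$. For general $h$, first subtract $\sum_{i\le D-k}h(v_i)h_i$. ∎

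**Lemma 4.** *Fix a small $\delta>0$.*

*(a) With probability tending to one, for all real $c_1,\dots,c_b$ and all $\ell$,*

$$|c_\ell|\le e^{(\theta(w_\ell)+\delta)T/2}\Big\|\sum_jc_jg_{w_j}\Big\|.$$

*(b) For each $z$, with probability at least $1-e^{-n^c}$ uniformly in $z$, there are real $c_j$ such that*

$$\sum_j|c_j|\le e^{\delta T},\qquad \Big\|g_z-\sum_jc_jg_{w_j}\Big\|_\infty\le e^{-(\theta(z)-\delta)T/2}.$$

*Proof.* In (a), condition on $w_\ell$ and move it to the origin. In (b), move $z$ to the origin. Let $B$ be the cube of side $r=\sigma\sqrt T\log n\to0$ centered there. On $\mathbb R^d$, define

$$W(z)=\exp\big(-|z|^2/(2\sigma^2\log n)\big).$$

Call a quantity *tiny* if it is $O(e^{-cT\log n})$. Outside $B$, the window $W$ is tiny.

Define $\Omega_\pm$ by $\sigma^2\Omega_\pm^2=(\theta(0)\pm\delta/2)T$. The $r$-periodic trigonometric polynomials with frequencies at most $\Omega_\pm$ form a rescaled $\mathcal T_M$, with $M\asymp T\log n$. Its dimension is

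$$(1+o(1))\,br^d\kappa\big(\theta(0)\pm\delta/2\big)^{d/2}.$$

By thinning, the centers in $B$ contain an i.i.d. uniform sample of binomial size. By adding points with density proportional to $\max_B\mu-\mu$, they are also contained in such a sample. Both sizes have mean $(1+o(1))br^d\mu(0)$, and $\mu(0)=\kappa\theta(0)^{d/2}$.

Hence, except with probability $e^{-n^c}$, Lemma 3(a) applies at $\Omega_+$ and Lemma 3(b) applies at $\Omega_-$, with constants $e^{o(T)}$. By translation invariance, Lemma 3(a) remains valid when one node is fixed at the origin.

(a) We obtain $h=\sum_{|\omega|\le\Omega_+}h_\omega e_\omega$ with $\sum|h_\omega|\le e^{o(T)}$. It equals one at the origin and vanishes at the other centers in $B$. Let $u$ be the $\mathbb Z^d$-periodization of $hW$. Then $u(w_j)-\delta_{j\ell}$ is tiny for every $j$, and

$$|\widehat u(\zeta)|\le\sum_\omega|h_\omega|\,e^{-\sigma^2(\log n)|\zeta-\omega|^2/2}.$$

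Use the inequality $|\zeta|^2\le(1+\frac1{\log n-2})|\omega|^2+(\log n-1)|\zeta-\omega|^2$. It shows that $u=G\psi$ with $\|\psi\|\le e^{(\theta(0)+\delta/2+o(1))T/2}$. Integrating $\psi$ against $\sum c_jg_{w_j}$ gives

$$|c_\ell|\le\|\psi\|\,\Big\|\sum_jc_jg_{w_j}\Big\|+Ce^{-cT\log n}\sum_j|c_j|.$$

By a union bound, this holds for all $\ell$ together. Summing over $\ell$ yields $\sum|c_j|\le e^{CT}\|\sum c_jg_{w_j}\|$. Substituting this back proves (a).

(b) By Lemma 3(b) and duality, there are real weights $c_j'$ on the centers in $B$ with $\sum|c_j'|\le e^{o(T)}$, such that $\sum c_j'h(w_j)=h(0)$ for every $r$-periodic $h$ with frequencies at most $\Omega_-$. Put $c_j=c_j'W(w_j)$.

Suppose that $\sigma^2|\zeta|^2\le(\theta(0)-3\delta/4)T$. On $B$, the $r$-periodization of $e_\zeta W$ differs from $e_\zeta W$ by a tiny amount. Its Fourier coefficients beyond $\Omega_-$ have a tiny absolute sum. Hence $1-\sum c_je_\zeta(w_j)$ is tiny.

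For all other $\zeta$, this difference is at most $e^{o(T)}$ in modulus. Multiplying by $e^{-\sigma^2|\zeta|^2/2}$ and summing over $\zeta\in2\pi\mathbb Z^d$ proves (b). ∎

### 4.4 Proof of Theorem 2

It suffices to show that

$$\frac2T\log\int_UF(x,y)\,dy\to\sup_{y\in U}\theta_t(x,y), \tag{10}$$

since the case $U=\mathbb T^{d_Y}$ handles the normalizer. Fix a small $\delta>0$. All statements below hold with probability tending to one.

**Step 1: upper bound.** By Lemma 4(a), every $h=\sum c_jg_{w_j}$ satisfies $\sum|c_j|\le e^{CT}\|h\|$. Take $\Omega=C'b^{1/d}$ with $C'$ large. Then $\|h-\Pi h\|_\infty\le e^{-T}\|h\|$. The Cauchy–Schwarz inequality and the second bound in (4) give

$$\|h\|_\infty\le C\sqrt b\,\|h\|,\qquad \|h\|_\nu\ge c\|h\|. \tag{11}$$

In particular, $\widehat H$ is invertible. Integrating (2) against $aQ$ gives

$$\tau\|a\|_Q^2+\|f\|_\nu^2=P_nf\le C\sqrt b\,\|f\|.$$

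Hence $\|f\|_\infty\le Cb$ and $\sqrt\tau\,|a_\ell|\le Cb$. Combining these bounds with Lemma 4(a), we get

$$|a_\ell|\le e^{(\theta_t(w_\ell)+\delta)T/2}\quad\text{for all }\ell. \tag{12}$$

Since $g(z)\le C\sigma^{-d}e^{-|z|^2/2\sigma^2}$ and $T=o(\sigma^{-2})$, centers beyond any fixed distance from $z$ contribute $o(1)$ to $F(z)$. By continuity, $F(z)\le e^{(\theta_t(z)+3\delta)T/2}$ uniformly in $z$. This is the upper bound in (10).

**Step 2: an oscillating test function.** Fix $z=(x,y)$ with $y\in U$. Assume $16\delta<\theta_t(z)$, and put $\vartheta=\theta_t(z)-4\delta$. Let $\mathbf e$ be the first coordinate vector of the $y$-space. Let $\omega_0\in2\pi\mathbb Z$ be nearest to $\sqrt{\vartheta T}/\sigma$. With $k=\lceil C_0T\rceil$, define

$$\psi=2^{-k}\sum_{j=0}^k(-1)^j\binom kj\,g_{z+j\pi\mathbf e/\omega_0}.$$

All shifts are $O(\sigma\sqrt T)=o(1)$. The function factors as $\psi(x',y')=g_X(x'-x)\psi_Y(y')$, and

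$$|\widehat\psi(\omega)|=\Big|\sin\frac{\pi\,\omega\cdot\mathbf e}{2\omega_0}\Big|^ke^{-\sigma^2|\omega|^2/2}.$$

For a sufficiently large constant $C_0$, we have $\int\psi=0$ and

$$\|\psi\|\ge e^{-(\vartheta+o(1))T/2},\qquad \|g_Y*\psi_Y\|_\infty\le e^{-(\vartheta-\delta)T},\qquad \|\psi\|_\infty^2=o(n)\,\|\psi\|^2. \tag{13}$$

The first bound comes from the frequency $\omega_0\mathbf e$.

For the second, split the Fourier series at $\sigma^2(\omega\cdot\mathbf e)^2=(\vartheta-\delta/2)T$. Below this value, the power of the sine is at most $e^{-cC_0T}$. Above it, use the factor $e^{-\sigma^2|\omega|^2}$.

For the third, $\psi$ is a product of $d-1$ wrapped Gaussians and one further univariate factor. The Fourier coefficients of that factor beyond $2\omega_0$ have absolute sum less than its $L^2$ norm. Thus $\|\psi\|_\infty^2/\|\psi\|^2\le C\omega_0\sigma^{1-d}\le CbT^{(1-d)/2}=o(n)$.

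Since $\int\psi=0$, we have $\operatorname{Var}\psi(z_1)\ge(\min p)\|\psi\|^2$. The Berry–Esseen theorem and (13) now give

$$|P_n\psi|\ge\|\psi\|/n\ge e^{-(\vartheta+o(1))T/2}. \tag{14}$$

**Step 3: the fit reproduces this fluctuation.** Apply Lemma 4(b) to the $k+1$ kernels in $\psi$. We obtain $\widetilde\psi=\sum c_jg_{w_j}$ with

$$\sum_j|c_j|\le e^{\delta T},\qquad \|\psi-\widetilde\psi\|_\infty\le e^{-(\theta(z)-2\delta)T/2}.$$

By (2),

$$\tau\sum_jc_ja_j+\int f\widetilde\psi\,d\nu=P_n\widetilde\psi.$$

The first term is at most $Cb\sqrt\tau\,e^{\delta T}$ in modulus, and $\|f\|_\infty\le Cb$. Therefore

$$\Big|\int f\psi\,d\nu-P_n\psi\Big|\le e^{-(\theta_t(z)-3\delta)T/2}.$$

With (14), this gives $|\int f\psi\,d\nu|\ge e^{-(\vartheta+o(1))T/2}$.

**Step 4: a large coefficient near $z$.** Write $w_\ell=(w_\ell^X,w_\ell^Y)$ and $\epsilon_\ell=e^{-|w_\ell^X-x|^2/4\sigma^2}$. Then

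$$\int f\psi\,d\nu=\frac1b\sum_\ell a_\ell\Big(\frac1n\sum_ig_X(x_i-w_\ell^X)g_X(x_i-x)\Big)(g_Y*\psi_Y)(w_\ell^Y).$$

The average over $i$ is at most $C\sigma^{-2d}\epsilon_\ell$.

Choose a fixed $r_0>0$ such that $\theta_t\le\theta_t(z)+\delta$ within distance $r_0$ of $z$, and such that $U$ contains the ball of radius $2r_0$ around $y$. Centers farther than $r_0$ from $z$ contribute at most $e^{CT-c/\sigma^2}$ to the sum. By Step 3 and (13), some center within distance $r_0$ satisfies

$$|a_\ell|\epsilon_\ell\ge e^{(\theta_t(z)-7\delta)T/2}.$$

For this center, (12) gives

$$|a_\ell|\,g_X(x-w_\ell^X)\ge|a_\ell|\epsilon_\ell^2=\frac{(|a_\ell|\epsilon_\ell)^2}{|a_\ell|}\ge e^{(\theta_t(z)-16\delta)T/2}.$$

Its kernel in $y$ has mass at least $1/2$ in $U$. Finally, $2F=G(|a|Q)+f$, so

$$\int_UF(x,y')\,dy'\ge\frac1{4b}\,e^{(\theta_t(z)-16\delta)T/2}-Cb.$$

Since $\delta$ and $y\in U$ were arbitrary, (10) follows. ∎

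*The unrounded fit.* Let $\lambda=0$ and $\beta<1$. As in Section 4.1, $h_0=G((p/\rho)Q)$ tends uniformly to $p/q$ in probability. For $h=f-h_0$, equation (2) gives

$$\|h\|_\nu^2=\int h\,d\big(P_n-\tfrac pq\nu\big)+o_P(1)\|h\|_\nu.$$

The measure $P_n-\frac pq\nu$ is an average of $n$ independent centered measures of total variation at most two. Its truncation to the space $V_\Omega$ of Step 1 therefore has norm $O_P(\sqrt{b/n})$. Using $\|h-\Pi h\|_\infty\le e^{-T}\|h\|$ and (11), we conclude that $\|f-p/q\|\to0$ in probability.

## 5 Conclusions and Outlook

We studied LS-CDE with its coefficient penalty, rounding, and renormalization all included, for smooth positive densities on a torus under the scaling (1). With sampled centers, decreasing $\lambda$ takes the output from the normalized square of the conditional density to the density itself, then to a superlevel set, and finally to the modes. Consistency persists long after the coefficients have become noise, because the centers have the same conditional law as the data.

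Two parts of the path remain unresolved. Our theorems do not cover $T/\log n\lesssim L\ll T$. For finite $t$, Theorem 2 determines masses only on the exponential scale. It therefore gives no shape inside the superlevel set, and it does not decide consistency when $t\le\min\theta$.

Boundaries and tails in $\mathbb R^d$ require further work, since our arguments use positive lower bounds on the densities. We have also assumed exact arithmetic, and the systems in Theorem 2 are extremely ill-conditioned. Finally, it would be useful to know the convergence rate in the noise-dominated regime and how often cross-validation selects that regime.
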